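# Heavy-Tailed Graph-Homomorphic Perturbations Are Near-Optimal for Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-homomorphic perturbations are privacy noise that the agents of a network can draw independently of one another and that cancels exactly in the network centroid. We ask how strong this noise must be if the iterates are to reveal nothing but their centroid, in the sense of pure $\epsilon$-differential privacy. The answer is an electrical quantity. Let $R_m$ be the effective resistance left between two neighborhoods after the $m$ most favorable links are short-circuited, and let $\Gamma$ be the largest value of $(m+1)R_m$. On every network of bounded degree, the least noise power is $\Gamma/\epsilon^2$ up to logarithmic factors. The lower bound holds for all noise distributions. A single heavy-tailed distribution attains it, whereas Laplace noise, like all log-concave noise, pays the squared diameter. On grids of $K$ agents, the power falls from $K$ to about $\sqrt K$ in two dimensions, and from $K^{2/3}$ to a power of $\ln K$ in three.

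## 1. Introduction and Related Works

Suppose that $K\ge2$ agents on a connected graph wish to minimize

$$J(w)=\frac1K\sum_{k=1}^K \mathbb E\,Q(w;\boldsymbol x_k).$$

Let $A=[a_{\ell k}]$ be a symmetric, doubly stochastic combination matrix with positive diagonal. Write $\mathcal N_k$ for the neighborhood of agent $k$, including $k$. Vlaski and Sayed [1] proposed the perturbed diffusion recursion

$$
\begin{aligned}
\boldsymbol\phi_{k,i}&=\boldsymbol w_{k,i-1}-\mu\nabla Q(\boldsymbol w_{k,i-1};\boldsymbol x_{k,i}),\\
\boldsymbol w_{k,i}&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\,(\boldsymbol\phi_{\ell,i}+\boldsymbol q_{\ell k,i}),
\end{aligned}\tag{1}
$$

and called the perturbations *graph-homomorphic* when

$$\sum_{\ell,k}a_{\ell k}\,\boldsymbol q_{\ell k,i}=0\quad\text{almost surely}.\tag{2}$$

Their scheme combines three features. The cancellation (2) is exact, the agents draw their perturbations without coordination, and the privacy guarantee is pure, with no failure probability $\delta$.

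Under (2), an observer of all the iterates learns the centroid of the $\boldsymbol\phi_{k,i}$ exactly. This is the familiar obstruction to private exact averaging [2]. The most one can ask is that the observer learn nothing else. This leads to our question:

> How much uncoordinated, graph-homomorphic noise is needed to hide everything except the centroid with pure $\epsilon$-differential privacy, and which distribution should the agents use?

For every network, we determine the answer up to logarithmic factors and factors of the maximum degree (Corollary 1). It is governed by a quantity $\Gamma$ that can differ polynomially from both the effective resistance and the squared diameter. We also show that $\Gamma$ is the price of the three features together. If any one of them is relaxed, the ordinary effective resistance suffices, up to a logarithm.

### 1.1 Related Works

Pure differential privacy and the Laplace mechanism originate in [3]. The homomorphic constructions in [1, 4] use Laplace noise, and their guarantees concern the messages sent by one agent. We study a different observer, who sees the iterates of all agents.

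The closest results are those of Sabater, Bellet and Ramon [5] and Allouah et al. [6]. They place cancelling Gaussian noise on the edges of a graph and bound the privacy loss through flows or the graph Laplacian. A general accounting for linear Gaussian schemes appears in [7]. These guarantees are not pure.

Pathegama et al. [8] obtain pure privacy with the accuracy of a trusted curator. Their noise is sampled jointly, its cancelling part may be arbitrarily large, and its distributed generation is left open. Privacy subject to exactly released linear statistics is studied in [9, 10], without a graph constraint on how the noise is produced. Uniform masks hide everything but the sum under modular arithmetic [11], which lies outside the real-valued recursion (1).

Noise with polynomial tails is known to give pure privacy in one dimension, where it is used with smooth sensitivity [12, 13]. Here the tails serve another purpose: they let many edges share the work of hiding one change. Our lower bound borrows the complex translation of McBryan and Spencer [14] and the dyadic argument behind the Rademacher–Menshov inequality [15].

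## 2. Diffusion with Heavy-Tailed Homomorphic Perturbations

We examine one coordinate at one iteration and drop the index $i$. Stacking the agents' values gives

$$\boldsymbol w=A\boldsymbol\phi+\boldsymbol n,\qquad \boldsymbol n=\sum_{\ell=1}^K\boldsymbol n^{(\ell)},\qquad \boldsymbol n^{(\ell)}=\mathrm{col}_k\{a_{\ell k}\boldsymbol q_{\ell k}\}.$$

Let $\chi_u$ be the indicator vector of agent $u$. For an edge $e=\{\ell,k\}$, oriented arbitrarily, put $b_e=\chi_k-\chi_\ell$ and $a_e=a_{\ell k}$. The Laplacian

$$L=I-A=\sum_e a_eb_eb_e^{\mathsf T}\preceq 2I$$

is positive definite on $\mathcal H=\{z:\mathbb 1^{\mathsf T}z=0\}$. On this space we use the dual norms $\|\theta\|_L^2=\theta^{\mathsf T}L\theta$ and $\|z\|_*^2=z^{\mathsf T}L^{-1}z$. The maximum degree is $\Delta$, the diameter is $D$, and the smallest edge weight is $a_{\min}$.

**Definition 1 (Uncoordinated perturbations and their power).** Perturbations are *uncoordinated* if the vectors $\boldsymbol n^{(\ell)}$ have zero mean and finite variance, and are independent of each other and of the data. The *power* of homomorphic perturbations is the least $V$ such that $\operatorname{Cov}(\boldsymbol n)\preceq VL$.

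Variances of independent variables add, so (2) forces $\mathbb 1^{\mathsf T}\boldsymbol n^{(\ell)}=0$ for each $\ell$. Hence $\boldsymbol n^{(\ell)}$ is a combination of the vectors $b_e$ for the at most $\Delta$ edges at $\ell$. Its coefficients may have any joint distribution.

The power measures the disagreement that the noise causes. If fresh noise enters at every iteration, the accumulated noise has mean square per agent at most

$$\frac VK\sum_{j\ge0}\operatorname{Tr}(A^jLA^j)\le\frac{V}{1+\lambda_{\min}(A)}.$$

Conversely, Cauchy–Schwarz gives $V\le2\max_{\ell\ne k}\operatorname{Var}(\boldsymbol q_{\ell k})$ for uncoordinated perturbations. Some agent therefore deviates from the centroid by at least $a_{\min}^2V/2$ in mean square.

**Lemma 1 (Heavy-tailed construction).** *For each neighbor $k\neq\ell$, let agent $\ell$ independently draw a standard Gaussian $\boldsymbol g_{\ell k}$ and a Pareto variable $\boldsymbol c_{\ell k}$ with density $2c^{-3}$ on $[1,\infty)$. Set*

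$$\boldsymbol q_{\ell k}=\sigma\sqrt{\frac{\boldsymbol c_{\ell k}}{a_{\ell k}}}\;\boldsymbol g_{\ell k},\qquad \boldsymbol q_{\ell\ell}=-\frac1{a_{\ell\ell}}\sum_{k\ne\ell}a_{\ell k}\boldsymbol q_{\ell k}.\tag{3}$$

*These perturbations are uncoordinated and homomorphic, with power $4\sigma^2$.*

*Proof.* Grouping terms by orientation gives $\boldsymbol n=\sigma(\boldsymbol y+\boldsymbol y')$, where $\boldsymbol y,\boldsymbol y'$ are independent copies of

$$\sum_e\sqrt{\boldsymbol c_e}\,\boldsymbol g_e\,\sqrt{a_e}\,b_e.\tag{4}$$

This vector lies in $\mathcal H$. Since $\mathbb E\boldsymbol c_e=2$, its covariance is $2L$. ∎

## 3. Analysis

### 3.1 Modeling Conditions

**Assumption 1 (Observer).** The observer knows $A$ and the noise distributions, and sees all entries of $\boldsymbol w$. It does not see the messages on individual links.

**Definition 2 (Privacy given the centroid).** The noise $\boldsymbol n$ *hides* a vector $s$ at level $\epsilon$ if, for all real $t$ and Borel sets $S$,

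$$\Pr(\boldsymbol n+ts\in S)\le \mathrm e^{\epsilon|t|}\Pr(\boldsymbol n\in S).\tag{5}$$

It is *$\epsilon$-private given the centroid* if it hides $s_{uv}=A(\chi_u-\chi_v)$ for all $u,v$. We write $V^\star(\epsilon)$ for the infimum of the power over all uncoordinated homomorphic perturbations with this property.

Any two inputs $\phi,\phi'$ with the same centroid are then indistinguishable at level $\epsilon\|\phi-\phi'\|_1/2$. Property (5) survives the addition of independent noise. Our lower bounds use only the cases $t=\pm1$ and their iterates.

We treat each $s\in\mathcal H$ separately. The results thus also cover the arrangement of [5, 6], in which the noise is exchanged in advance and $\phi+\boldsymbol n$ is made public. There the vectors to be hidden are $\chi_u-\chi_v$.

**Definition 3 (Short-circuit resistances).** Let $B$ be the matrix with columns $b_e$. For $s\in\mathcal H$ and integers $m\ge0$, define

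$$R_m(s)=\min_{|F|\le m}\ \min_{f:\,Bf=s}\ \sum_{e\notin F}\frac{f_e^2}{a_e},\qquad \Gamma(s)=\max_{m\ge0}\,(m+1)R_m(s).$$

For the network, put $\Gamma_A=\max_{u,v}\Gamma(s_{uv})$.

Thus $R_m(s)$ is the least energy of a flow that transports $s$ when $m$ edges can be used for free. By Thomson's principle [16],

$$R_m(s)=\min\{\|s-Bh\|_*^2:\ h\text{ has at most }m\text{ nonzero entries}\}.\tag{6}$$

The value $R_0(\chi_u-\chi_v)$ is the usual effective resistance. Short-circuiting a spanning tree shows that $R_m(s)=0$ for $m\ge K-1$.

### 3.2 Privacy Analysis

We first show that the customary noise distributions gain essentially nothing from parallel paths.

**Lemma 2 (Log-concave noise pays the diameter).** *Let $D\ge3$. If uncoordinated homomorphic perturbations are $\epsilon$-private given the centroid and every $\boldsymbol n^{(\ell)}$ is log-concave, then*

$$V\ge\frac{(D-2)^2}{2\Delta\epsilon^2}.$$

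*Proof.* Take $u,v$ at distance $D$ and let $\theta_k$ be the distance from $v$ to $k$. Then $\theta^{\mathsf T}s_{uv}\ge D-2$.

The variable $\theta^{\mathsf T}\boldsymbol n^{(\ell)}$ is unchanged if we replace $\theta_k$ by $\theta_k-\theta_\ell$ on $\mathcal N_\ell$ and by zero elsewhere. Its variance is therefore at most $2V\Delta$. A log-concave scalar with $\mathbb E\boldsymbol X^2\le1$ satisfies $\Pr(|\boldsymbol X|>t)\le\mathrm e^{1-t}$ [17]. By independence, $\mathbb E\exp(\beta\theta^{\mathsf T}\boldsymbol n)$ is finite for $0<\beta<(2V\Delta)^{-1/2}$.

By (5), shifting $\boldsymbol n$ by $s_{uv}$ multiplies this expectation by at most $\mathrm e^\epsilon$. Hence $\beta(D-2)\le\epsilon$ for all such $\beta$. ∎

The lemma covers the construction of [1] and every other local linear combination of Laplace variables. Heavy tails avoid this bound because of the next estimate.

**Lemma 3 (Sensitivity to sparse shifts).** *Let finitely many vectors $d_j$ span a Euclidean space, and put $\Sigma=\sum_jd_jd_j^{\mathsf T}$. Let $p$ be the density of $\sum_j\sqrt{\boldsymbol c_j}\boldsymbol g_jd_j$, with independent variables as in Lemma 1. Suppose that*

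$$z=\sum_{j\in F}h_jd_j,\qquad |F|\le m,\qquad z^{\mathsf T}\Sigma^{-1}z\le r,$$

*where $r>0$. Then, for every $\Lambda\ge1+\|h\|^2/r$ and every $y$,*

$$\big(z^{\mathsf T}\nabla\ln p(y)\big)^2\le10\,m\,r\ln\Lambda .$$

*Proof.* Put $\Sigma_c=\sum_jc_jd_jd_j^{\mathsf T}\succeq\Sigma$. Let $\gamma_c$ be the centered Gaussian density with covariance $\Sigma_c$, and let $\theta_c=\Sigma_c^{-1}y$. Then $p(y)=\mathbb E\gamma_{\boldsymbol c}(y)$. The gradients of the $\gamma_c$ are uniformly bounded, so

$$\nabla\ln p(y)=-\mathbb E[\theta_{\boldsymbol c}\mid y].$$

Obtain $c'$ from $c$ by multiplying the entries in $F$ by $\Lambda$. The density of $\Lambda\boldsymbol c_j$ is at most $\Lambda^2$ times that of $\boldsymbol c_j$. Therefore

$$\mathbb E\gamma_{\boldsymbol c'}(y)\le\Lambda^{2m}p(y).\tag{7}$$

We next bound $\gamma_{c'}$ from below. By the Cauchy–Binet formula, $\det\Sigma_c$ is a polynomial with nonnegative coefficients and degree at most one in each $c_j$. Thus $\det\Sigma_{c'}\le\Lambda^m\det\Sigma_c$.

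Cauchy–Schwarz gives $zz^{\mathsf T}\preceq\|h\|^2\sum_{j\in F}d_jd_j^{\mathsf T}$, and hence $\Sigma_{c'}\succeq\Sigma_c+zz^{\mathsf T}/r$. By the Sherman–Morrison formula,

$$y^{\mathsf T}\Sigma_c^{-1}y-y^{\mathsf T}\Sigma_{c'}^{-1}y\ \ge\ \frac{(z^{\mathsf T}\theta_c)^2}{r+z^{\mathsf T}\Sigma_c^{-1}z}\ \ge\ \frac{(z^{\mathsf T}\theta_c)^2}{2r}.$$

It follows that $\gamma_{c'}(y)\ge\Lambda^{-m/2}\gamma_c(y)\exp\big((z^{\mathsf T}\theta_c)^2/(4r)\big)$. Substituting into (7) gives

$$\mathbb E\Big[\exp\frac{(z^{\mathsf T}\theta_{\boldsymbol c})^2}{4r}\ \Big|\ y\Big]\le\Lambda^{5m/2}.$$

Jensen's inequality completes the proof. ∎

The bound uses two different routings of the same shift. One may use few edges, which determines $m$. The other may spread over the whole network, which determines $r$. The energy of the sparse routing enters only through a logarithm.

**Theorem 1 (Privacy of heavy-tailed perturbations).** *The perturbations (3) hide every $s\in\mathcal H$ at level*

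$$\epsilon=\frac{\lceil\log_2K\rceil}{\sigma}\sqrt{90\,\Gamma(s)\ln\frac{3K^3}{a_{\min}}}.$$

*Proof.* By homogeneity we may take $\sigma=1$ and $\|s\|_1=2$. Then $\Gamma:=\Gamma(s)\ge\|s\|^2/2\ge2/K$. It suffices to bound $|s^{\mathsf T}\nabla\ln p|$, where $p$ is the density of (4) on $\mathcal H$.

Put $J=\lceil\log_2K\rceil$. For $0\le j\le J$, choose an edge set $F_j$ and a flow $f_j$ attaining $R_{2^j-1}(s)$. Cancelling a directed cycle does not increase the energy, so we may take $f_j$ acyclic. It is then a sum of path flows of total value one, and its entries are at most one in magnitude.

Let $h_j$ be the restriction of $f_j$ to $F_j$. Then

$$h_0=0,\qquad Bh_J=s,\qquad\|s-Bh_j\|_*^2\le2^{-j}\Gamma.$$

Consequently $s=\sum_{j<J}z_j$, where $z_j=B(h_{j+1}-h_j)$. The vector $z_j$ uses at most $m_j=3\cdot2^j$ edges, and

$$\|z_j\|_*^2\le(1+2^{-1/2})^2\,2^{-j}\Gamma\le r_j:=3\cdot2^{-j}\Gamma.$$

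Its coefficients with respect to $d_e=\sqrt{a_e}\,b_e$ have squared norm at most $4m_j/a_{\min}$. Since $2^j<K$, the ratio of this quantity to $r_j$ is at most $2K^3/a_{\min}$. Lemma 3 therefore applies with $\Lambda=3K^3/a_{\min}$ and yields

$$|z_j^{\mathsf T}\nabla\ln p|\le\sqrt{90\,\Gamma\ln\Lambda}.$$

Summing over $j$ proves the claim. ∎

### 3.3 Optimality Analysis

We now show that no other distribution does much better. Throughout this subsection, $\boldsymbol n$ is uncoordinated and homomorphic, has power $V$, and hides some nonzero $s\in\mathcal H$ at level $\epsilon\le1$.

We start with a standard observation. Suppose that a zero-mean scalar $\boldsymbol Y$ and its translate $\boldsymbol Y+a$ have a likelihood ratio $\varrho$ in $[\mathrm e^{-\epsilon},\mathrm e^{\epsilon}]$. Then

$$|a|=\big|\mathbb E\,\boldsymbol Y(\varrho(\boldsymbol Y)-1)\big|\le(\mathrm e^\epsilon-1)\sqrt{\operatorname{Var}\boldsymbol Y}.\tag{8}$$

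Taking $\boldsymbol Y=s^{\mathsf T}L^{-1}\boldsymbol n$ gives

$$R_0(s)\le3\epsilon^2V.\tag{9}$$

To reach $R_m(s)$ for large $m$, we replace $\boldsymbol n$ by a Poisson sum. Privacy will force the density of this sum to decay slowly along $s$, while its covariance will force it to decay quickly. Set

$$\lambda=2\ln(2K),\qquad\kappa=2V\Delta.$$

Let $\nu_\ell$ be $\lambda$ times the law of the difference of two independent copies of $\boldsymbol n^{(\ell)}$, and let $\nu=\sum_\ell\nu_\ell$. The measure $\nu$ is symmetric and satisfies

$$\int(\theta^{\mathsf T}x)^2\,\nu(dx)\le2\lambda V\|\theta\|_L^2.\tag{10}$$

Let $\gamma$ be the centered Gaussian density on $\mathcal H$ with covariance $\kappa L$. For a finite symmetric measure $\rho$ on $\mathcal H$, let $\boldsymbol Z_\rho$ be the sum of the points of a Poisson process with intensity $\rho$, counted with multiplicity. Define

$$p_\rho(y)=\mathbb E\,\gamma(y-\boldsymbol Z_\rho).$$

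**Lemma 4 (Densities of Poisson sums).**

*(a) If $\rho\le\nu$, then $p_\rho(0)\le\exp\big((\nu-\rho)(\mathcal H)\big)\,p_\nu(0)$.*

*(b) For all $y$, $\ p_\rho(y)\ge p_\rho(0)\exp\big(-\|y\|_*^2/(2\kappa)\big)$.*

*(c) If $|\theta^{\mathsf T}x|\le1$ for $\rho$-almost every $x$, then*

$$p_\rho(y)\le p_\rho(0)\exp\Big(-\theta^{\mathsf T}y+\frac\kappa2\|\theta\|_L^2+\int(\theta^{\mathsf T}x)^2\rho(dx)\Big).$$

*In particular, $p_\rho(y)\le p_\rho(0)$.*

*Proof.* For (a), restrict to the event that an independent process with intensity $\nu-\rho$ is empty. For (b), use the symmetry of $\boldsymbol Z_\rho$ and

$$\tfrac12\big(\gamma(y-z)+\gamma(y+z)\big)\ge\gamma(z)\exp\big(-\|y\|_*^2/(2\kappa)\big).$$

For (c), consider the Fourier transform of $\exp(\theta^{\mathsf T}y)p_\rho(y)$ at frequency $\xi$. By the symmetry of $\rho$, the logarithm of its modulus is

$$\frac\kappa2\big(\|\theta\|_L^2-\|\xi\|_L^2\big)+\int\big(\cosh(\theta^{\mathsf T}x)\cos(\xi^{\mathsf T}x)-1\big)\rho(dx).$$

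For $|a|\le1$ we have $\cosh a\cos b-1\le a^2+\cos b-1$. The modulus is therefore at most

$$\widehat p_\rho(\xi)\exp\Big(\frac\kappa2\|\theta\|_L^2+\int(\theta^{\mathsf T}x)^2\rho(dx)\Big),$$

where the transform $\widehat p_\rho$ is positive and integrable. Fourier inversion gives the result. ∎

**Lemma 5 (Slow decay).** *For every integer $t\ge0$, $\ p_\nu(ts)\ge\frac12\mathrm e^{-\epsilon t}p_\nu(0)$.*

*Proof.* Realize the process with intensity $\nu$ as the union of independent processes with intensities $\nu_\ell$. Let $\Omega$ be the event that none of them is empty, and put

$$p^\Omega(y)=\mathbb E[\gamma(y-\boldsymbol Z_\nu)\mathbf 1_\Omega].$$

Given $\Omega$, the sum $\boldsymbol Z_\nu$ is distributed as $\boldsymbol n$ plus an independent vector. Hence (5) gives $p_\nu(ts)\ge p^\Omega(ts)\ge\mathrm e^{-\epsilon t}p^\Omega(0)$.

The covariance of $\boldsymbol n^{(\ell)}$ has rank at most $\Delta$ and is dominated by $VL$. Thus $\mathbb E\|\boldsymbol Z_{\nu_\ell}\|_*^2\le2\lambda V\Delta=\lambda\kappa$. Lemma 4(b) and Jensen's inequality give

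$$p_\nu(0)=\mathbb E\,p_{\nu-\nu_\ell}(-\boldsymbol Z_{\nu_\ell})\ge\mathrm e^{-\lambda/2}p_{\nu-\nu_\ell}(0).$$

A union bound now yields

$$p_\nu(0)-p^\Omega(0)\le\sum_\ell\mathrm e^{-\lambda}p_{\nu-\nu_\ell}(0)\le K\mathrm e^{-\lambda/2}p_\nu(0)=\tfrac12p_\nu(0).\qquad∎$$

**Lemma 6 (Fast decay).** *Let $N\ge1$ be an integer with $R:=R_{N\Delta}(s)>0$. Define $H=1+\lceil\log_2N\rceil$ and $\tau>0$ by*

$$\tau^2=\frac{4(\kappa+2\lambda VH^2)}{NR}.$$

*Then $p_\nu(ts)\le2\mathrm e^{-N/4}p_\nu(0)$ for all $t\ge N\tau$.*

*Proof.* We search for a linear statistic that detects $s$ and to which no Poisson point makes a large contribution.

*Exploration.* Let $\Pi$ be the process with intensity $\nu$, and set $U_0=\emptyset$. At stage $j=1,2,\dots$, proceed as follows.

1. Let $\theta_j\in\mathcal H$ minimize $\|\theta\|_L$ subject to $\theta^{\mathsf T}s=1$ and $\theta^{\mathsf T}x=0$ for every point $x$ found so far.
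2. Put $U_j=U_{j-1}\cup\{x:|\theta_j^{\mathsf T}x|>\tau\}$, and reveal the points of $\Pi$ in $U_j\setminus U_{j-1}$.
3. Stop with *success* if there are no new points. Stop with *failure* if at least $N$ points have been found in total.

There are at most $N$ stages. At the start of each, fewer than $N$ points are known, and together they use at most $N\Delta$ edges. By (6), the squared $\|\cdot\|_*$-distance from $s$ to their span is at least $R$. So $\theta_j$ exists, and $\|\theta_j\|_L^2$, which is the reciprocal of that squared distance, is at most $1/R$.

Each new region is determined by the points already revealed. By induction over the stages, conditionally on the exploration, the points outside the explored set remain Poisson with the restricted intensity.

*Size of the explored set.* The $\theta_j$ are the minimum-norm points of a decreasing sequence of affine spaces. Hence $\theta_{j+1}-\theta_j$ is $L$-orthogonal to $\theta_1,\dots,\theta_j$. With $\theta_0=0$, all the increments are mutually $L$-orthogonal.

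Pad the increments with zeros to length $2^{H-1}$. For a dyadic block $I$, let $\theta_I$ be the sum of its increments. There are $H$ levels of blocks, and each $\theta_j$ is a sum of at most $H$ of the $\theta_I$. On each level, the values $\|\theta_I\|_L^2$ add up to at most $1/R$. By (10),

$$\int\max_j(\theta_j^{\mathsf T}x)^2\,\nu(dx)\le H\sum_I\int(\theta_I^{\mathsf T}x)^2\,\nu(dx)\le\frac{2\lambda VH^2}{R}.$$

By Markov's inequality, the final explored set $U$ satisfies $\nu(U)\le N/4$ on every outcome.

*Probability of failure.* The sequence $\exp\big(\Pi(U_j)-(\mathrm e-1)\nu(U_j)\big)$, stopped at the last stage, is a martingale with mean one. Therefore

$$\Pr(\text{failure})\le\exp\big(-N+(\mathrm e-1)N/4\big).$$

*The density.* Let $\rho$ be the restriction of $\nu$ to the complement of $U$. It is symmetric, since $U$ is. If $\boldsymbol X$ denotes the sum of the revealed points, then

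$$p_\nu(ts)=\mathbb E\,p_\rho(ts-\boldsymbol X).$$

On every outcome, Lemma 4 gives $p_\rho(ts-\boldsymbol X)\le p_\rho(0)\le\mathrm e^{N/4}p_\nu(0)$.

On success at stage $j$, take $\theta=\theta_j/\tau$. Then $\theta^{\mathsf T}(ts-\boldsymbol X)=t/\tau\ge N$, and $|\theta^{\mathsf T}x|\le1$ outside $U$. By (10), the two quadratic terms in Lemma 4(c) add up to at most $N/4$. Thus $p_\rho(ts-\boldsymbol X)\le\mathrm e^{-3N/4}p_\rho(0)$.

Combining the two cases,

$$\frac{p_\nu(ts)}{p_\nu(0)}\le\mathrm e^{-(1-\mathrm e/4)N}+\mathrm e^{-N/2}\le2\mathrm e^{-N/4}.\qquad∎$$

**Theorem 2 (Lower bound for all distributions).** *There is a universal constant $c>0$ such that uncoordinated homomorphic perturbations that hide $s$ at level $\epsilon\le1$ have power*

$$V\ge\frac{c\,\Gamma(s)}{\epsilon^2\,\Delta\,(\Delta+\ln^3K)}.$$

*Proof.* We bound $(m+1)R_m(s)$ for each $m$ with $R_m(s)>0$. If $m<20\Delta$, then (9) bounds it by $60\Delta\epsilon^2V$.

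Otherwise put $N=\lfloor m/\Delta\rfloor$, so that $20\le N<K$ and $R_{N\Delta}(s)\ge R_m(s)$. Lemmas 5 and 6, with $t=\lceil N\tau\rceil$, give

$$\epsilon(N\tau+1)\ge N/4-\ln4.$$

Since $\epsilon\le1$ and $N\ge20$, this implies $\epsilon\tau\ge1/8$. Substituting the value of $\tau$,

$$NR_{N\Delta}(s)\le512\,\epsilon^2V(\Delta+\lambda H^2).$$

The theorem follows because $m+1\le2N\Delta$ and $\lambda H^2=O(\ln^3K)$. ∎

**Corollary 1 (Optimal power).** *For universal constants $c,C>0$, every network and every $0<\epsilon\le1$,*

$$\frac{c\,\Gamma_A}{\Delta(\Delta+\ln^3K)}\ \le\ \epsilon^2V^\star(\epsilon)\ \le\ C\,\Gamma_A\,\ln^2K\,\ln\frac K{a_{\min}}.$$

*Proof.* Apply Lemma 1 and Theorems 1 and 2 to the vectors $s_{uv}$. ∎

The degree enters only because an agent may correlate the noise on its own edges. Suppose instead that the noise is independent across edges, as in [5, 6]. The same proof then applies with one summand per edge, $\lambda=2\ln(2K^2)$, and $\Delta$ replaced by $1$. Within that class, (3) is optimal up to logarithmic factors whatever the degrees.

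### 3.4 Relaxed Constraints

Let $\overline R=\max_{u,v}R_0(\chi_u-\chi_v)$ be the largest effective resistance. If privacy need not be pure, Gaussian edge noise with power $O(\overline R\ln(1/\delta)/\epsilon^2)$ gives $(\epsilon,\delta)$-privacy, by the usual analysis of the Gaussian mechanism; compare [5, 6]. Relaxing either of the other two features has a similar effect.

**Theorem 3 (Coordinated or inexact cancellation).**

*(a) Jointly sampled homomorphic perturbations can be $\epsilon$-private given the centroid with power $O(\overline R\ln K/\epsilon^2)$.*

*(b) Uncoordinated perturbations can hide every probability vector at level $\epsilon$. It suffices to use (3) with power $O(\overline R\ln K/\epsilon^2)$ and to add independent noise of variance $O(1/(K\epsilon^2))$ at each agent.*

*Proof.* Any difference of two probability vectors is a convex combination of the vectors $\chi_u-\chi_v$. A bound on the derivatives of $\ln p$ along these vectors therefore extends to all such differences.

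(a) Add to (4) the directions $d_{uv}=(\chi_u-\chi_v)/(K\overline R^{1/2})$ for $u<v$, and scale by $\sigma$. The outer products of the new directions add up to at most $L$, so the power is at most $4\sigma^2$. Apply Lemma 3 to $\chi_u-\chi_v$ with $m=1$, $r=\overline R$ and $\Lambda=1+K^2$.

(b) Work in $\mathbb R^K$ and add to (4) the directions $d_k=\chi_k/(K\overline R^{1/2})$. Scale by $\sigma$, where

$$\sigma^2=80\,\overline R\ln(1+2K^2)/\epsilon^2.$$

Apply Lemma 3 with $m=2$, $r=\overline R$ and $\Lambda=1+2K^2$. The resulting noise $\boldsymbol y$ hides all differences of probability vectors at level $\epsilon/2$.

Next, split Laplace noise into Gamma shares, as in [18]. Each agent adds the difference of two independent Gamma variables with shape $1/K$ and scale $2/\epsilon$. The vector of positive shares equals $\boldsymbol S\boldsymbol\pi$, where $\boldsymbol S$ is exponential with rate $\epsilon/2$ and $\boldsymbol\pi$ is an independent probability vector. For a probability vector $a$ and $t\ge0$,

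$$\boldsymbol y+\boldsymbol S\boldsymbol\pi+ta=\big(\boldsymbol y+t(a-\boldsymbol\pi)\big)+(\boldsymbol S+t)\boldsymbol\pi.$$

Given $\boldsymbol\pi$, each of the two shifts raises probabilities by a factor of at most $\mathrm e^{\epsilon t/2}$. This proves (5) for $t\ge0$, and the negative shares handle $t<0$. The variance added at each agent is $2\sigma^2/(K^2\overline R)+8/(K\epsilon^2)=O(1/(K\epsilon^2))$. ∎

Part (b) gives ordinary pure privacy for recursion (1). Suppose that $w\in\mathbb R^M$, $\|\nabla Q\|\le G$, and each sample is used once. Draw the noise of (b) independently for each coordinate and iteration, and scale it by $2\mu G\sqrt M$.

Replacing one sample at agent $u$ changes a single transition of the iterates. It shifts each coordinate by a multiple of the probability vector $A\chi_u$, and these multiples have total magnitude at most $2\mu G\sqrt M$. The entire sequence of iterates is therefore $\epsilon$-differentially private. The noise entering the centroid has variance $O(\mu^2G^2M/(K^2\epsilon^2))$ per coordinate, the same order as for a trusted server using the Laplace mechanism.

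## 4. Results for Grid Networks

We evaluate the bounds on the $d$-dimensional periodic grid with side $P\ge10$, so that $K=P^d$. All nonzero weights equal $1/(2d+1)$. Constants in this section may depend on $d$.

**Corollary 2 (Grids).** *For $\epsilon\le1$, the least power needed for $\epsilon$-privacy given the centroid, multiplied by $\epsilon^2$, has the following orders.*

| Dimension | Laplace or any log-concave noise | All distributions |
|---|---|---|
| $d=1$ | $K^2$ | $K^2$ |
| $d=2$ | $K$ | between $\sqrt K$ and $\sqrt K\ln^3K$ |
| $d=3$ | $K^{2/3}$ | between $\ln^2K$ and $\ln^4K$ |
| $d\ge4$ | $K^{2/d}$ | between $1$ and $\ln^3K$ |

*Proof.* *Log-concave noise.* The lower bounds follow from Lemma 2. Each $s_{uv}$ is transported by a flow of $\ell_1$-norm at most $D$, so independent Laplace flows of scale $D/\epsilon$ attain them. This also gives the upper bound in the last column for $d=1$.

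*Upper bounds.* Let $z=\chi_u-\chi_v$. The vectors $Az$ and $z$ differ by a flow on at most $2\Delta$ edges, and $\|Az\|_*\le\|z\|_*$. Hence $\Gamma(Az)\le(2\Delta+1)\Gamma(z)$.

Since $R_m(z)=0$ for $m\ge D$, take $m<D$ and put $n=\min\{P,\lfloor m/2\rfloor+1\}$, so that $n\ge(m+1)/(2d)$. Short-circuit the two segments of $n$ vertices that start at $u$ and $v$ and run along the first axis. If $\pi_u,\pi_v$ are uniform on these segments, then $R_m(z)\le\|\pi_u-\pi_v\|_*^2$.

At a nonzero integer frequency $\omega\in(-P/2,P/2]^d$, the eigenvalue of $L$ is at least a constant times $\|\omega\|^2/P^2$. The transforms of $\pi_u$ and $\pi_v$ have the same modulus, which depends only on $\omega_1$. By Parseval's identity, its square averages to $1/n$. Summing first over $\omega_1$, and writing $\omega'$ for the other coordinates, gives

$$\Gamma(z)=O\Big(P^{3-d}\sum_{\omega'}\frac1{\max\{1,\|\omega'\|^2\}}\Big).$$

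This is $O(P)$ for $d=2$, $O(\ln P)$ for $d=3$, and $O(1)$ for $d\ge4$. Now apply Corollary 1.

*Lower bounds.* On grids, a cut argument in the style of Nash-Williams [16] avoids the logarithmic loss of Theorem 2. Take $u,v$ at $\ell_\infty$-distance $\lfloor P/2\rfloor$. For $2\le2j\le\lfloor P/2\rfloor-2$, let $\boldsymbol Y_j$ be the sum of the entries of $\boldsymbol n$ over the $\ell_\infty$-ball of radius $2j$ around $u$.

Only agents at distance $2j$ or $2j+1$ contribute to $\boldsymbol Y_j$, so these variables are independent. Their variances are $O(Vj^{d-1})$, and the shift $s_{uv}$ increases each of them by one.

Let $\epsilon_j$ be the difference between the essential supremum and infimum of the log-likelihood ratio of $\boldsymbol Y_j+1$ to $\boldsymbol Y_j$. Independence and (5) give $\sum_j\epsilon_j\le2\epsilon$. Since $\epsilon_j\le2$, inequality (8) gives $\epsilon_j\ge c\,(Vj^{d-1})^{-1/2}$. Therefore

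$$2\epsilon\sqrt V\ge c\sum_jj^{-(d-1)/2}.$$

The sum has order $P$, $\sqrt P$, $\ln P$ and $1$ in the four cases. ∎

For comparison, $\overline R$ has order $P$, $\ln P$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. Up to logarithms, pure privacy in dimension $d\ge2$ thus costs what Gaussian noise costs in dimension $d-1$ at the same side length.

## 5. Conclusion

The power that uncoordinated graph-homomorphic perturbations need in order to reveal only the centroid is governed by the short-circuit resistances of the network. One heavy-tailed distribution is near-optimal on all networks of bounded degree, and it improves polynomially on Laplace noise for grids of every fixed dimension above one. The results concern additive, data-independent noise exchanged over secure links. The exact logarithmic factors remain open, as does the benefit an agent of high degree can draw from correlating the noise on its own edges.
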